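# What the Eigenvalues of a Two-Component Gibbs Sampler Say About Its Rate of Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract.* Diaconis, Khare and Saloff-Coste observe that, for a Poisson/Gamma Gibbs sampler started at $j$, the spectral gap bound asks for order $j$ steps while order $\log j$ suffice. We determine how much of this loss the rest of the spectrum can recover. Every reversible chain with the same spectrum and stationary distribution converges in $\sqrt j+O(1)$ steps, and there is a Gibbs sampler with the same margins and nonzero eigenvalues which needs that many. More generally, for reversible chains with nonnegative spectrum and a spectral gap, we find the best bound on total variation mixing time in terms of the spectrum and the stationary mass of the starting state. The answer holds up to universal constants. It is asymptotically exact when the eigenvalues form a fixed infinite sequence decreasing to zero. The lower bounds are attained by two-component Gibbs samplers.

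## 1. THE POISSON/GAMMA SAMPLER

Let $\theta$ be standard exponential and, given $\theta$, let $x$ be Poisson$(\theta)$. The $x$-chain of the Gibbs sampler draws $\theta$ given $x$, and then a new $x$ given $\theta$. It has stationary distribution $m(j)=2^{-j-1}$ and simple eigenvalues $1,\frac12,\frac14,\ldots$; see [2]. The standard bound [4] in terms of the second eigenvalue $\beta$ is

$$\|K^\ell_x-m\|_{\rm TV}\le \tfrac12\,m(x)^{-1/2}\beta^\ell. \tag{1}$$

From $j=10{,}000$, this needs 5,007 steps to bring the distance below 0.01. The true order is $\log j$. The rejoinder [3] ends with this example, as an argument against judging chains by their spectral gap.

The $\log j$ result uses all of the eigenvalues together with the Meixner polynomial eigenfunctions. Eigenvalues are usually the easier part: in these examples they are leading coefficients of conditional moments. We ask how far (1) can be improved from the eigenvalues alone.

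Throughout, $K$ is a Markov kernel on a countable set, reversible with respect to a probability $m$. Its *spectrum* means its spectrum on the mean-zero functions in $L^2(m)$. Put

$$t_\epsilon(x)=\min\{\ell\ge0:\|K_x^\ell-m\|_{\rm TV}\le\epsilon\}.$$

The $x$-chain of any two-component Gibbs sampler is reversible with nonnegative spectrum. Its mixing time differs by at most one from that of the systematic scan on $(x,\theta)$ which updates $\theta$ first.

PROPOSITION 1. (a) *Suppose that the spectrum of $K$ is contained in $\{0\}\cup\{2^{-k}:k\ge1\}$, and that $m(x)\ge2^{-j-1}$ with $j\geq 0$. Then, for every integer $c\ge0$,*

$$\|K_x^\ell-m\|_{\rm TV}\le 11\cdot2^{-c}\qquad\text{for }\ell=\lceil\sqrt j\,\rceil+c.$$

(b) *There is a joint distribution for $(x,\theta)$, with the same two margins as the Poisson/Gamma model, whose $x$-chain has nonzero eigenvalues $1,\frac12,\frac14,\ldots$, all simple, and satisfies*

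$$\|K_j^\ell-m\|_{\rm TV}>0.999\qquad\text{for all } j \text{ and all }\ell\le\sqrt j-6.$$

REMARK. For $j=10{,}000$, the eigenvalues reduce 5,007 steps to 111. No argument using only the eigenvalues and the margins can get below 95. The improvement from $\sqrt j$ to $\log j$ must come from the eigenfunctions.

### 1.1 The Upper Bound

All of our upper bounds split $K^\ell$ into two parts, one controlled by the Markov property and one by the spectral theorem. For a power series $R(z)=\sum r_iz^i$, write $\|R\|_1=\sum|r_i|$.

LEMMA 1. *Let the spectrum of $K$ lie in $\Lambda$, and let $m(x)\ge M^{-2}$. If $z^\ell=R(z)+F(z)$ with $\|R\|_1<\infty$, then*

$$\|K_x^\ell-m\|_{\rm TV}\le\|R\|_1+\tfrac12M\sup_\Lambda|F|.$$

PROOF. Let $g=1_{\{x\}}/m(x)-1$. It has mean zero, $L^1(m)$ norm at most 2 and $L^2(m)$ norm at most $M$. By reversibility the distance is $\frac12\|K^\ell g\|_{L^1}$. Since $K$ contracts $L^1$, we have $\|R(K)g\|_{L^1}\le2\|R\|_1$. Also $\|F(K)g\|_{L^1}\le\|F(K)g\|_{L^2}\le M\sup_\Lambda|F|$. $\square$

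The same proof works on a general state space, for a starting distribution whose density has $L^2(m)$ norm at most $M$.

PROOF OF PROPOSITION 1(a). Put $N=\lceil\sqrt j\,\rceil$, $a_i=2^{-i}$ and $p_k(z)=\prod_{i\le k}(z-a_i)$. Let $H_s$ be the complete homogeneous symmetric polynomial of degree $s$. Newton's interpolation formula gives

$$z^\ell=\sum_{k=0}^{N-1}H_{\ell-k}(a_1,\ldots,a_{k+1})\,p_k(z)+H_c(a_1,\ldots,a_N,z)\,p_N(z).$$

Call the sum $R$ and the last term $F$. By Euler's identity,

$$H_s(a_1,a_2,\ldots)=2^{-s}\prod_{i=1}^s(1-2^{-i})^{-1}\le3.47\cdot2^{-s}.$$

Further, $\|p_k\|_1\le\prod_{i\ge1}(1+2^{-i})\le2.39$. Hence $\|R\|_1\le8.3\cdot2^{-c}$.

The function $F$ vanishes at $a_1,\ldots,a_N$. On $[0,a_{N+1}]$ we have $|p_N|\le2^{-N(N+1)/2}\le2^{-j/2}$, so $|F|\le3.47\cdot2^{-c-j/2}$ there. Lemma 1 with $M=2^{(j+1)/2}$ bounds the distance by $(8.3+2.5)2^{-c}$. $\square$

### 1.2 Same Margins, Same Eigenvalues

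The construction for part (b) gives a whole range of rates. Fix integers $0=n_0<n_1<\cdots$ with

$$n_{k+1}-n_k\ge2k+11.$$

Say that $j$ has *level* $h(j)=k$ if $n_k\le j<n_{k+1}$.

PROPOSITION 2. *There is a joint distribution with the Poisson/Gamma margins whose $x$-chain has nonzero eigenvalues $1,\frac12,\frac14,\ldots$, all simple, and satisfies $\|K_j^\ell-m\|_{\rm TV}>0.999$ for $\ell<h(j)$. For each $\epsilon>0$ there is a constant $C$, independent of $j$, with $t_\epsilon(j)\le h(j)+C$.*

REMARK. The choice $n_k=k^2+10k$ gives $h(j)=\lfloor\sqrt{j+25}\rfloor-5>\sqrt j-6$, which is Proposition 1(b). Other choices give order $j^s$ for any $0<s<\frac12$, or order $\log\log j$. These chains have a null space, which the Poisson/Gamma chain does not. The spectra agree as sets.

PROOF OF PROPOSITION 2. Level $k$ has mass $w_k=2^{-n_k}-2^{-n_{k+1}}$. Thus $w_0>0.999$ and $w_{k+1}/w_k\le2^{-10}4^{-k}$. We define a family of joint distributions for two integer variables $(Y,Z)$, with $P(Y=k)=w_k$, and then tune the eigenvalues.

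For $\xi=(\xi_k)_{k\ge1}$ with each $\xi_k\in[\frac34,\frac54]$, put $v_0=1$, $v_k=\xi_k2^{-k}$ and

$$u_k=\frac{w_{k+1}}{w_k}\Big(\frac1{v_{k+1}}-1\Big),\qquad\text{so that}\quad 0<u_k\le\frac{2^{-k}}{384}.$$

Given $Y=k$, let $Z=k+1$ with probability $u_k$, and $Z=k$ otherwise. Then $z_k=P(Z=k)=w_k(1/v_k-u_k)$.

The eigenvalues of the $Y$-chain are the squares of the singular values $1=s_0\ge s_1\ge\cdots$ of the matrix

$$G_{ki}=\frac{P(Z=k,Y=i)}{\sqrt{z_kw_i}}.$$

Its only nonzero entries are $G_{kk}$ and $G_{k,k-1}$, and they satisfy

$$\frac{G_{kk}}{\sqrt{v_k}}=\frac{1-u_k}{\sqrt{1-u_kv_k}}\in[1-u_k,1],\qquad \frac{G_{k,k-1}}{\sqrt{v_k}}\le\sqrt{\frac{u_{k-1}}{v_k}}\le\frac1{12}.$$

So $G={\rm diag}(\sqrt{v_k})(I+\Gamma)$, where $\Gamma$ has operator norm at most $\frac1{384}+\frac1{12}<0.1$. The $v_k$ decrease. The minimax principle therefore gives

$$0.81\,v_k\le s_k^2\le1.21\,v_k.$$

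It follows that $\xi\mapsto(v_k/s_k^2)_{k\ge1}$ maps the cube $[\frac34,\frac54]^{\mathbb N}$ into itself. Each entry of $G$ is a continuous function of finitely many $\xi_i$, and the entries of row $k$ are at most $2^{1-k/2}$. Hence $G$ is continuous from the product topology to the Hilbert–Schmidt norm, and each $s_k$ is continuous. The Schauder–Tychonoff theorem supplies a fixed point. At this point $s_k^2=2^{-k}$ for all $k$.

Now cut $(0,\infty)$ into intervals $J_k$ of exponential measure $z_k$. Given $(Y,Z)$, draw $x$ from $m$ conditioned on level $Y$. Independently, draw $\theta$ from the exponential distribution conditioned on $J_Z$. The margins are as required. The $x$-chain is

$$K(j,j')=K_Y\big(h(j),h(j')\big)\,\frac{m(j')}{w_{h(j')}},$$

where $K_Y$ is the $Y$-chain. It has the same nonzero eigenvalues as $K_Y$.

The level changes by at most one in each step. Thus level 0, of mass greater than 0.999, cannot be reached before time $h(j)$.

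For the upper bound, the level drops from $k\ge1$ with probability at least $(1-u_k)(1-v_k)\ge1-2^{1-k}$. Choose $r$ with $2^{1-r}\le\epsilon/2$. From any level above $r$, the chain goes straight down to level $r$ with probability at least $1-\epsilon/2$. There are finitely many states of level at most $r$, and from each of them (1) gives distance $\epsilon/2$ after a bounded number of steps. $\square$

### 1.3 A Natural Example

If the margins need not match, the slowest behavior already occurs in a sampler with polynomial eigenfunctions. Given $x\in\{0,1,\ldots\}$, let $\theta=x+1$ with probability $2^{-x}$, and $\theta=x$ otherwise. Given $\theta$, let $x=\theta$ with probability $2^{-\theta}$, and $x=\theta-1$ otherwise.

The $x$-chain describes the corank of a square matrix over $\mathbb F_2$ as random rows and columns are appended. Its stationary distribution is

$$m(k)=2^{-k^2}\prod_{i\ge1}(1-2^{-i})\prod_{i=1}^k(1-2^{-i})^{-2}.$$

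Its eigenvalues are again $2^{-r}$, $r\ge0$. This is in Xu and Zhu [16], Theorem 6; see also Lvov [9]. To check it, note that $K$ sends $2^{rx}$ to $2^{-r}2^{rx}$ plus lower powers of $2^x$, and that $\sum_kK(k,k)=2$.

Since $m(k)\ge2^{-k^2}$ for $k\ge1$, Proposition 1(a) shows that $k+O(1)$ steps suffice from $k$. The chain moves by at most one in each step, so $k-O(1)$ steps are needed. Here the eigenvalues give the right answer up to a bounded number of steps.

## 2. ARBITRARY SPECTRA

Let $\Lambda$ be a nonempty compact subset of $[0,1)$. Put $\beta=\max\Lambda$ and $\tau=1/(1-\beta)$. The best bound available from the spectrum and the starting mass is

$$T_\epsilon(M)=\sup\{t_\epsilon(x):K\text{ reversible with spectrum in }\Lambda,\ m(x)\ge M^{-2}\}.$$

For $a_1,\ldots,a_N\in[0,\beta]$, not necessarily distinct, form the Blaschke product

$$B(z)=\prod_{i=1}^N\frac{z-a_i}{1-a_iz},\qquad\text{with}\quad B'(1)=\sum_{i=1}^N\frac{1+a_i}{1-a_i}.$$

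For $M\geq 1$, define

$$D(M)=\min\Big\{B'(1):\ \max_\Lambda|B|\le1/M\Big\}.$$

The minimum is over all such products. It exists by compactness, because $N\le B'(1)$. The gap bound (1) corresponds to allowing only $B(z)=z^N$.

PROPOSITION 3. (a) *For every nonempty compact $\Lambda\subset[0,1)$ and every $M\ge2$,*

$$\tfrac1{20}D(M)\le T_{1/4}(M)\le150\,D(M).$$

(b) *If $\Lambda$ consists of $0$ and an infinite sequence decreasing to $0$, then for every $\epsilon\in(0,1)$,*

$$T_\epsilon(M)\sim D(M)\qquad\text{as }M\to\infty.$$

(c) *The lower bounds in* (a) *and* (b) *are attained by $x$-chains of two-component Gibbs samplers on finite sets. Suppose that $\Lambda=\{0\}\cup\{\beta_k\}$, where the list $\beta_1\ge\beta_2\ge\cdots>0$ is finite or tends to zero. Then they are also attained by $x$-chains on countable sets whose nonzero eigenvalues, with multiplicity, are exactly $1,\beta_1,\beta_2,\ldots$.*

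REMARK. The quantity $D$ depends only on the set $\Lambda$. By (c), knowing the multiplicities cannot improve the order in (a) or the constant in (b). The samplers in (c) depend on $M$, whereas in Proposition 1(b) one sampler serves for all starting states.

The proof is in Sections 3 and 4. We first give some consequences and compare with earlier bounds.

### 2.1 When Is the Gap Enough?

COROLLARY. *Fix $\Lambda$ and let $M\to\infty$. If $\Lambda$ has positive logarithmic capacity, then $T_{1/4}(M)$ is of order $\log M$, as in* (1). *If $\Lambda$ has capacity zero, in particular if it is countable, then $T_{1/4}(M)=o(\log M)$.*

Thus the failure noticed in [3] occurs for every ergodic $x$-chain on a countably infinite set whose operator is compact. As $m(x)\to0$, bound (1) overestimates the mixing time by an unbounded factor.

PROOF. Let $\kappa<1$ be the capacity, and let $e_n$ be the least value of $\max_\Lambda|p|$ over monic polynomials $p$ of degree $n$. The Fekete–Szegő theorem ([13], Section 5.5) states that $e_n\ge\kappa^n$ and $e_n^{1/n}\to\kappa$.

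Moving a zero of $p$ to the nearest point of $[0,\beta]$ does not increase $|p|$ on $\Lambda$. If $B$ has the same $n$ zeros in $[0,\beta]$ as $p$, then

$$|p|\le|B|\le\tau^n|p|\ \text{ on }\Lambda,\qquad n\le B'(1)\le2\tau n.$$

So $D(M)\ge\log M/\log(1/\kappa)$ when $\kappa>0$, and $D(M)=o(\log M)$ when $\kappa=0$. Apply Proposition 3(a) and (1). $\square$

### 2.2 Three Spectra

Suppose that the distinct nonzero points of $\Lambda$ are $\lambda_1>\lambda_2>\cdots$. Putting zeros at the first $k$ of them, and the remaining zeros at the origin, gives

$$D(M)\le\sum_{i=1}^k\frac{1+\lambda_i}{1-\lambda_i}+\Big\lceil\frac{\log M}{\log(1/\lambda_{k+1})}\Big\rceil. \tag{2}$$

Thus any slow eigenvalue can be removed from (1) at an additive cost comparable to its own relaxation time, whatever its multiplicity.

*Equally spaced eigenvalues.* Let $\Lambda=\{0,\frac1n,\ldots,\frac{n-1}n\}$ and $M\ge10$. Use (2) with $k=\lceil\log M\rceil$, or put a zero at every point of $\Lambda$ if $k\ge n-1$. This gives $T_{1/4}(M)=O(n\log\log M)$, uniformly in $n$. Bound (1) gives order $n\log M$.

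The next two examples are evaluated by the same pair of estimates. Zeros at $\lambda_1,\ldots,\lambda_n$ give $\max_\Lambda|B|\le\lambda_1\cdots\lambda_n$, and $B'(1)=n+o(n)$ when $\lambda_k\to0$. Conversely, let $B$ be any product of degree $n$. Lagrange interpolation of its monic numerator gives

$$1\le\max_\Lambda|B|\ \sum_{k=1}^{n+1}\ \prod_{i\le n+1,\ i\ne k}|\lambda_k-\lambda_i|^{-1}.$$

*Geometric eigenvalues.* Let $\lambda_k=q^k$, as in the Poisson/Gamma and normal models. Both estimates give $q^{n^2/2}e^{O(n)}$ for the smallest value of $\max_\Lambda|B|$. Hence

$$T_\epsilon(M)\sim\sqrt{\frac{2\log M}{\log(1/q)}}.$$

*Polynomially decaying eigenvalues.* Let $\lambda_k=(a)_k/(a+s)_k$, a ratio of rising factorials with $a,s>0$, as in the gamma location model. Then $\lambda_k$ has order $k^{-s}$ and $\lambda_k-\lambda_{k+1}$ has order $k^{-s-1}$. Both estimates give $n^{-sn}e^{O(n)}$. Hence

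$$T_\epsilon(M)\sim\frac{\log M}{s\log\log M}.$$

### 2.3 Earlier Work

Two kinds of bounds that use every eigenvalue and no eigenfunctions are closest to ours.

The first is for finite reversible chains with nonnegative eigenvalues. The distance to stationarity is at most the tail of a sum of independent geometric variables, one for each nontrivial eigenvalue, counted with multiplicity. See Jerison [7], and the absorption-time results of Miclo [11] and Fill [5]. These rest on a positivity theorem of Micchelli and Willoughby [10].

The second is due to Szehr, Reeb and Wolf [15]. They bound powers of a finite transition matrix, reversible or not, using the norm $\|\cdot\|_1$ and the Blaschke product of its minimal polynomial. We take from them the idea of combining these two tools.

Both approaches pay for the whole spectrum and make no use of $m(x)$. They give no finite mixing time for the Poisson/Gamma spectrum. Our product need only be of size $1/M$ on the spectrum, and Proposition 3 shows that the resulting tradeoff is optimal, up to constants, for every $\Lambda$ and $M$. A different optimization, in which the relaxation time and hitting times are given, is carried out by Hermon [6].

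## 3. UPPER BOUNDS

Three simple facts about $D$ will be used. For $M,r\ge1$,

$$D(M^2)\le2D(M),\qquad D(rM)\le D(M)+\lceil\tau\log r\rceil,\qquad D(M)\ge\tau(1-1/M). \tag{3}$$

The first follows by squaring $B$. The second follows by multiplying $B$ by a power of $z$, since $\beta\le e^{-1/\tau}$. For the third, each factor of $B(\beta)$ lies in $[0,1)$, so

$$1-B(\beta)\le\sum_i\frac{(1+a_i)(1-\beta)}{1-a_i\beta}\le\frac{B'(1)}\tau.$$

LEMMA 2. *Let $K$ have spectrum in $\Lambda$, and let $m(x)\ge M^{-2}$. Let $B$ be a Blaschke product with zeros in $[0,\beta]$. For $0<\delta<1$ and $\ell\ge\tau/\delta$,*

$$\|K_x^\ell-m\|_{\rm TV}\le M\max_\Lambda|B|+\frac{14\,\ell}\tau\exp\Big\{-\frac\delta\tau\Big(\ell-\frac{B'(1)}{(1-\delta)^2}\Big)\Big\}.$$

PROOF. Put $d=B'(1)/(1-\delta)^2$ and $u=\delta(\ell-d)/\tau$. We may assume that the last term is less than 1. Then $e^{-u}<\delta/14$, and in particular $u>1$.

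Write $B(z)=\sum_{k\ge0}b_kz^k$. We first show that the $b_k$ are small for $k>\ell$, by a contour estimate in the spirit of Newman [12]. Let

$$\Omega=\{a+(1-a)w:\ 0\le a\le\beta,\ |w|\le1-\delta\}.$$

This is the convex hull of two discs, and its interior contains $[0,\beta]$. Since $B(1/z)=1/B(z)$,

$$b_k=\frac1{2\pi i}\oint_{\partial\Omega}\frac{z^{k-1}}{B(z)}\,dz .$$

For $z\in\partial\Omega$ and $a\in[0,\beta]$ we have $|z-a|\ge(1-\delta)(1-a)$. Therefore

$$\log\Big|\frac{1-az}{z-a}\Big|=\frac12\log\Big(1+\frac{(1-a^2)(1-|z|^2)}{|z-a|^2}\Big)\le\frac{1+a}{1-a}\cdot\frac{\log(1/|z|)}{(1-\delta)^2}.$$

Summing over the zeros gives $|B(z)|\ge|z|^d$ on $\partial\Omega$.

A point $z=a+(1-a)w$ of $\Omega$ has $1-|z|\ge\delta(1-a)$ and $|1-z|\le2(1-a)$. So the part of $\partial\Omega$ where $1-|z|\le y$ is empty when $y<\delta/\tau$, and it always lies in the disc $|1-z|\le2y/\delta$. By convexity its length is at most $4\pi y/\delta$.

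For $k>\ell$, put $s=k-1-d$. Then $s\ge\tau/\delta$, because $u>1$. It follows that

$$|b_k|\le\frac1{2\pi}\int_{\partial\Omega}e^{-s(1-|z|)}\,|dz|\le\frac2\delta\int_{\delta/\tau}^\infty sye^{-sy}\,dy=\frac2\delta\Big(\frac\delta\tau+\frac1s\Big)e^{-s\delta/\tau}\le\frac4\tau e^{-s\delta/\tau}.$$

Summing over $k$,

$$\sigma_1:=\sum_{k>\ell}|b_k|\le\frac8\delta e^{-u}<1,\qquad \sigma_2^2:=\sum_{k>\ell}b_k^2\le\frac{32}{\delta\tau}e^{-2u}.$$

Now divide $z^\ell$ by $B$. Put

$$Q(z)=\sum_{k=0}^\ell b_kz^{\ell-k},\qquad R(z)=z^\ell-B(z)Q(z).$$

On the unit circle $|B|=1$, and with $E(z)=\sum_{n\ge1}b_{\ell+n}z^{-n}$ we have

$$Q=z^\ell/B-E,\qquad R=BE.$$

The first identity and the maximum principle give $|Q|\le2$ on the unit disc. The second shows that the Taylor coefficients of $R$ are $r_i=\sum_{n\ge1}b_{\ell+n}b_{i+n}$, and that $\sum r_i^2=\sigma_2^2$. Use Cauchy–Schwarz for $i<\ell$ and the explicit formula for $i\ge\ell$. Since $1/\delta\le\ell/\tau$,

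$$\|R\|_1\le\sqrt\ell\,\sigma_2+\sigma_1^2\le\Big(\sqrt{\frac{32\,\ell}{\delta\tau}}+\frac8\delta\Big)e^{-u}\le\frac{14\,\ell}\tau e^{-u}.$$

Lemma 1 with $F=BQ$ completes the proof. $\square$

PROOF OF THE UPPER BOUNDS IN PROPOSITION 3. Write $D=D(M)$. For $M\ge2$ we have $D\ge1$ and, by (3), $\tau\le2D$.

For (a), take $B$ optimal for $8M$. By (3), $B'(1)\le D+\lceil\tau\log8\rceil\le8D$. Apply Lemma 2 with $\delta=\frac14$ and $\ell=\lceil146D\rceil\le150D$. The first term is at most $\frac18$. We have $B'(1)/(1-\delta)^2\le\ell/2$ and $y=\ell/\tau\ge73$, so the second term is at most $14ye^{-y/8}<\frac18$.

For (b), $\Lambda$ is infinite. By compactness, products of bounded degree cannot be arbitrarily small on $\Lambda$, so $D\to\infty$. Take $B$ optimal for $2M/\epsilon$. By (3), $B'(1)=D+O(1)$. Fix $\delta$ and let $\ell=\lceil(1+\delta)B'(1)/(1-\delta)^2\rceil$. The first term in Lemma 2 is at most $\epsilon/2$, and the second tends to zero. Letting $\delta\to0$ gives $\limsup T_\epsilon/D\le1$. $\square$

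## 4. LOWER BOUNDS

A birth and death chain on $\{0,\ldots,N\}$ needs at least $N$ steps to cross its state space, and it can be given any $N$ distinct eigenvalues in $[0,1)$. The difficulty is that closely spaced eigenvalues force an endpoint to have very small mass. We therefore need a subset of $\Lambda$ which is both large and well separated.

### 4.1 Choosing the Eigenvalues

For $a,b\in[0,1)$ let $\rho(a,b)=|a-b|/(1-ab)$. Note that $\rho(a,b)\le\max(a,b)$. The next lemma is Fekete's extremal argument, with the number of points left free.

LEMMA 3. *For every $A>1$ there are points $\beta=a_1>\cdots>a_N$ in $\Lambda$ such that*

$$\prod_{i\ne k}\rho(a_i,a_k)\ge\frac1A\qquad\text{for every }k, \tag{4}$$

*and*

$$\sum_{k=1}^N\frac{1+a_k}{1-a_k}\ge D(A). \tag{5}$$

PROOF. Maximize $V=A^N\prod_{i<k}\rho(a_i,a_k)$ over $N\geq 0$ and $a_1,\ldots,a_N\in\Lambda$. A maximum exists because $\Lambda$ is compact and $V\le A^N\beta^{N(N-1)/2}$. It is at least $A$, so $N\ge1$ and the points are distinct. Moving the largest point up to $\beta$ does not decrease $V$, so we may take $a_1=\beta$.

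Deleting $a_k$ cannot increase $V$, which is (4). Adding a point $z\in\Lambda$ cannot increase $V$ either. Thus $A|B(z)|\le1$ on $\Lambda$, where $B$ has zeros $a_1,\ldots,a_N$. This gives (5). $\square$

### 4.2 A Birth and Death Sampler

LEMMA 4. *Let $\beta=a_1>\cdots>a_N\ge0$ satisfy* (4) *for some $A\ge1$. Let $0<\eta\le1$, and put $\sigma=\min(N,\,5+\log_2A)$. There is a Gibbs sampler on a finite set whose $x$-chain lives on $\{0,\ldots,N\}$, has eigenvalues $1,a_1,\ldots,a_N$, and satisfies*

$$\frac1{m(N)}\le1+\frac{A^2\sigma^2}\eta,\qquad K(0,0)\ge\beta,\qquad\|K_N^\ell-m\|_{\rm TV}\ge\frac{P(S>\ell)}{1+\eta}.$$

*Here $S$ is a sum of independent geometric variables on $\{1,2,\ldots\}$ with means $1/(1-a_k)$, $1\le k\le N$.*

PROOF. For $1\le k\le N$ put

$$c_k=\prod_{i\ne k}\frac{1-a_i}{a_k-a_i}.$$

By (4), $|c_k|\le A\prod_{i\ne k}(1-a_i)/(1-a_ia_k)$. Every factor in this product is at most 1. For $k\ge2$, the factor with $i=1$ is at most $(1-\beta)/(1-a_k)$, and each factor with $1<i<k$ is at most $1/(1+a_k)$. Thus

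$$|c_k|\le A\,\frac{1-\beta}{1-a_k}\,r_k,\qquad r_1=1,\quad r_k=(1+a_k)^{-(k-2)}\ \ (k\ge2).$$

The indices with $a_k>\frac12$ contribute at most $1+\sum_{i\ge0}(\frac23)^i=4$ to $\sum r_k$. Any two points of $[0,\frac12]$ have $\rho\le\frac12$, so by (4) at most $1+\log_2A$ of the $a_k$ lie there. Hence $\sum r_k\le\sigma$, and

$$\sum_k|c_k|\le A\sigma,\qquad\sum_k(1-a_k)|c_k|\le(1-\beta)A\sigma. \tag{6}$$

We now build the sampler. Let $L=A\sigma/\eta$ and $a_0=1$. Define a probability on $\{a_0,\ldots,a_N\}$ with masses $\omega_0$ and $\omega_k=\omega_0|c_k|/L$ for $k\ge1$. Let $J$ be the matrix of multiplication by $z$ in the basis of its orthonormal polynomials. Then $J$ is symmetric and tridiagonal, with positive off-diagonal entries. Its eigenvalues are the $a_k$, and $\omega_k$ is the square of coordinate 0 of the $k$th unit eigenvector.

The matrix $J$ is positive semidefinite. Its proper leading blocks are positive definite, by strict interlacing. Cholesky factorization therefore gives $J=G^{\mathsf T}G$, with $G$ bidiagonal and entrywise nonnegative. Let $\psi$ be the positive unit vector with $J\psi=\psi$, and set

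$$P(x,\theta)=\psi_x\,G_{\theta x}\,(G\psi)_\theta.$$

The margins are $m(x)=\psi_x^2$ and $(G\psi)_\theta^2$. The $x$-chain is

$$K(x,x')=J_{xx'}\psi_{x'}/\psi_x.$$

This is a birth and death chain with the required eigenvalues, and $m(0)=\omega_0$.

Let $\phi_k$ be its orthonormal eigenfunctions in $L^2(m)$. For $k\ge1$ we have $\phi_k(0)^2=\omega_k/\omega_0=|c_k|/L$. The polynomial $p(z)=\prod_{i\ne0,k}(z-a_i)$ has degree $N-1$, so the $(N,0)$ entry of $p(K)$ vanishes. The spectral expansion of that entry gives

$$p(1)+p(a_k)\phi_k(0)\phi_k(N)=0.$$

Thus $\phi_k(0)\phi_k(N)=-c_k$, and $\phi_k(N)^2=L|c_k|$. Since $1/m(x)=\sum_{k\geq 0}\phi_k(x)^2$, (6) yields

$$\frac1{m(0)}=1+\frac1L\sum_k|c_k|\le1+\eta,\qquad\frac1{m(N)}=1+L\sum_k|c_k|\le1+\frac{A^2\sigma^2}\eta.$$

It also yields $1-K(0,0)=\sum_k\omega_k(1-a_k)\le\eta(1-\beta)$.

It remains to use the classical passage formula for birth and death chains ([8], [1]), which we derive. By Cramer's rule, the $(N,0)$ entry of $(I-sK)^{-1}$ is a constant times $s^N/\prod_{k=0}^N(1-a_ks)$. Letting $s\to1$ identifies the constant:

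$$\sum_{\ell\ge0}s^\ell K^\ell(N,0)=\frac{m(0)}{1-s}\prod_{k=1}^N\frac{(1-a_k)s}{1-a_ks}.$$

So $K^\ell(N,0)=m(0)P(S\le\ell)$, and the distance is at least $m(0)P(S>\ell)$. $\square$

### 4.3 Completing the Proof

PROOF OF THE LOWER BOUND IN PROPOSITION 3(a). First suppose $M\ge200$. Apply Lemmas 3 and 4 with $A=\sqrt M$ and $\eta=\frac12$. Then

$$1/m(N)\le1+2M\big(5+\tfrac12\log_2M\big)^2\le M^2.$$

By (5) and (3), the mean $\mu=\sum_k1/(1-a_k)$ of $S$ satisfies $\mu\ge\frac12D(\sqrt M)\ge\frac14D(M)$. The variance of $S$ is at most $\mu^2$, so Cantelli's inequality gives $P(S>\mu/5)\ge\frac{16}{41}$. For $\ell\le\mu/5$ the distance is therefore at least $\frac23\cdot\frac{16}{41}>\frac14$. Hence $t_{1/4}(N)\ge D(M)/20$.

For $2\le M<200$, apply Lemma 4 with $N=A=\eta=1$. Then $m(1)\ge\frac12$, and the distance is at least $\frac12\beta^\ell\ge\frac12(1-\ell/\tau)$. Thus $t_{1/4}(1)\ge\tau/2$. This suffices, since $D(M)\le\lceil\tau\log200\rceil\le7\tau$. $\square$

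PROOF OF THE LOWER BOUND IN PROPOSITION 3(b). Let $\lambda_1>\lambda_2>\cdots$ be the positive points of $\Lambda$. Fix $\eta\in(0,1]$ with $1/(1+\eta)>\epsilon$. Put

$$n=\lceil D(M)\rceil,\qquad A=\frac{M\sqrt\eta}{2n}.$$

Since $n=O(\log M)$, we have $A>1$ for large $M$. By (3), $D(A)\ge n-O(\log n)$.

Take the points of Lemma 3. If $N\le n$, then (5) and $a_k\le\lambda_k$ give

$$D(A)\le N+2\tau\sum_{k\le n}\lambda_k=N+o(n).$$

So in every case $N'=\min(N,n)$ satisfies $N'\sim n$.

The first $N'$ points still satisfy (4). Apply Lemma 4 to them. Since $\sigma\le n$, we get $1/m(N')\le1+M^2/4\le M^2$. As $S\ge N'$, the distance exceeds $\epsilon$ for all $\ell<N'$. $\square$

PROOF OF PROPOSITION 3(c). The samplers just used are finite. We add the missing eigenvalues by splitting the state 0. The device, a mixture of nested conditional expectations, is a probabilistic form of a construction of Soules [14].

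Delete one copy of each nonzero eigenvalue $a_k$ of the sampler from the list $\beta_1,\beta_2,\ldots$. Divide the remaining terms by $K(0,0)$ and call them $\gamma_1\ge\gamma_2\ge\cdots$, continuing with zeros if the list is finite. By Lemma 4, $\gamma_1\le1$.

Let $U$ have full support on $\{0,1,\ldots\}$, and let $I$ be a nonnegative integer variable with $P(I\ge i)=\gamma_i$ for $i\ge1$. Take $U$, $I$ and $(x,\theta)$ independent, and put $W=(I,\min(U,I))$. The $U$-chain of the pair $(U,W)$ is

$$K_U=\sum_{i\ge0}P(I=i)\,\Pi_i,$$

where $\Pi_i$ is conditional expectation given $\min(U,i)$. These projections increase, and $\Pi_i$ has rank $i+1$. So $K_U$ has eigenvalues $1,\gamma_1,\gamma_2,\ldots$.

Consider the Gibbs sampler for

$$\tilde x=(x,\ U1_{\{x=0\}}),\qquad\tilde\theta=(\theta,W).$$

Functions of $\tilde x$ split orthogonally into functions of $x$ and functions $1_{\{x=0\}}f(U)$ with $\mathbb Ef(U)=0$. On the first space the $\tilde x$-chain acts as $K$. For the second, condition on $\tilde\theta$ and then on $\tilde x$:

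$$1_{\{x=0\}}f(U)\ \longmapsto\ P(x=0\mid\theta)\,\mathbb E[f(U)\mid W]\ \longmapsto\ K(0,0)\,1_{\{x=0\}}\,K_Uf(U).$$

Thus the eigenvalues added are $K(0,0)\gamma_i$, as required.

The starting state was not split, so its mass is unchanged. The new chain projects onto the old one, so its distance from stationarity is at least as large. $\square$

In conclusion, Proposition 3 identifies the best eigenvalue bound up to constants for every compact $\Lambda\subset[0,1)$, and with its exact asymptotic constant when the eigenvalues decrease to zero. We have not determined the constant when $\Lambda$ accumulates away from zero. There, the upper bound charges $(1+a)/(1-a)$ for a zero at $a$, while the birth and death sampler gains only $1/(1-a)$.
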